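# Semi-supervised Inference: Efficient Estimators of the Mean That Dominate Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised least squares estimator of a population mean is inefficient when the regression function is nonlinear. Nonparametric adjustments are efficient, but can have larger risk in finite samples. We show that whether this trade-off is necessary depends on the number of covariates.

Fix $p\ge2$ covariates with a known bounded range, and fix $\gamma<1$. We construct an estimator with the same bias as least squares and no larger mean squared error, for all sample sizes and every distribution whose linear residual satisfies $E\delta^2\le n^\gamma(E|\delta|)^2$. The same estimator is semiparametrically efficient at every fixed distribution with a covariate density, finite variance and nonzero noise. With one covariate no such estimator exists, provided that competitors agree with least squares on singular designs. An example with known covariate distribution shows that, for estimators with the same bias, the exponent cannot exceed one. The result is an existence theorem: our estimator equals least squares below a sample size that depends only on $p$ and $\gamma$, and that we do not compute.

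*Keywords:* admissibility, efficiency, estimation of mean, semi-supervised inference, Stein phenomenon.

## 1. Introduction

When responses are expensive and covariates are cheap, unlabeled covariates can sharpen inference about the response. Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent draws from a distribution $P$ on $\mathbb R^p\times\mathbb R$, and that $X_{n+1},\dots,X_{n+m}$ are further independent draws from its marginal $P_X$. The target is $\theta=EY$. Following Zhang, Brown and Cai (2019), we call the setting **ordinary** if $m<\infty$, and **ideal** if $P_X$ is known, which is written $m=\infty$.

Those authors studied the least squares estimator
$$\hat\theta=\bar Y-\hat\beta_{(2)}^\top(\bar X-\hat\mu),\tag{1.1}$$
where $\hat\beta_{(2)}$ is the fitted slope and $\hat\mu$ is the mean of all available covariates. In the ideal setting its asymptotic variance is $\tau^2$, the residual variance of the best linear predictor. The efficiency bound is the smaller quantity $\sigma^2=E\operatorname{Var}(Y\mid X)$, which they attained with a growing series expansion. They nevertheless put their emphasis on (1.1), because of its behavior in samples of moderate size.

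This leaves a basic question. Must an estimator that reaches $\sigma^2$ lose to least squares somewhere? One expects so. Searching for nonlinearity adds variance when there is none, and a pretest moves the loss to distributions near its threshold.

We show that for $p\ge2$ no loss is needed, for bounded covariates and under a tail condition that weakens as $n$ grows (Theorem 1). The risk comparison has no remainder term, and it holds simultaneously for linear, nearly linear and nonlinear regression functions. At each fixed nonlinear distribution with a covariate density and nonzero noise, the estimator recovers the whole first-order gap to the oracle. For $p=1$ the trade-off is real (Theorem 2). The tail exponent is also sharp, in the sense of Theorem 3.

The construction has two parts. A nonlinear correction is used only when a pilot sample gives overwhelming evidence in its favor, so that its worst loss is smaller than every power of $1/n$. A second correction, which we call the *reserve*, never increases the risk. It gains at least a fixed power of $1/n$ wherever that loss has to be paid. The reserve comes from a deterministic inequality for leave-one-out residuals, which needs three regression coefficients.

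Many semi-supervised estimators are asymptotically efficient, or asymptotically no worse than a baseline. See Chakrabortty and Cai (2018), Zhang and Bradic (2022), Angelopoulos, Duchi and Zrnic (2023), Kim et al. (2024) and Xu, Witten and Shojaie (2025). Such guarantees permit a loss at every finite $n$, which Mani et al. (2025) quantify for prediction-powered inference. The nonasymptotic bounds of Mou, Wainwright and Bartlett (2022) include a positive term for estimating the regression function.

The closest exact comparisons concern Gaussian linear models. Stein (1960) and Baranchik (1973) studied improvements on least squares prediction. Brown (1990) found that the least squares intercept is inadmissible with at least two centered Gaussian covariates. That intercept is (1.1) in the ideal setting, and our threshold $p=2$ is his. Spiess (2017) obtained an unbiased improvement for treatment effects. These results assume linearity, so they do not address the gap between $\tau^2$ and $\sigma^2$. The choice of baseline also matters, since Joshi (1977) showed that sample means in finite populations admit no Stein improvement.

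Section 2 defines the estimator and states the main theorem. Section 3 gives the two impossibility results. The theorems are proved in Section 4 and the technical lemmas in Section 5.

## 2. Procedures

### 2.1. The model

Throughout, $EY^2<\infty$ and $X$ lies in a known bounded set. After rescaling, $|X|\le1$. Write $d=p+1$, $\vec X=(1,X^\top)^\top$, $\vec\mu=E\vec X$ and $\Xi=E\vec X\vec X^\top$. Let $\vec X^\top\beta$ be the $L_2$ projection of $Y$ on $\vec X$, and put
$$\delta=Y-\vec X^\top\beta,\quad \tau^2=E\delta^2,\quad \xi(X)=E(Y\mid X),\quad u^*(X)=\xi(X)-\vec X^\top\beta .$$
Then $Eu^*(X)^2=\tau^2-\sigma^2$.

Let $S=\sum_{i\le n}\vec X_i\vec X_i^\top$. Let $v$ be the mean of all $n+m$ vectors $\vec X_i$, with $v=\vec\mu$ if $m=\infty$. Then (1.1) reads $\hat\theta=v^\top S^{-1}\sum_{i\le n}\vec X_iY_i$. We set $\hat\theta=\bar Y$ if $S$ is singular.

The oracle estimator of Zhang, Brown and Cai is
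$$\hat\theta^*=\frac1n\sum_{i\le n}\{Y_i-\xi(X_i)\}+\frac1{n+m}\sum_{i\le n+m}\xi(X_i),$$
where the last average means $E\xi(X)$ if $m=\infty$.

Risks $R(\check\theta,P)=E(\check\theta-\theta)^2$ will be compared on the classes
$$\mathcal P(\kappa)=\{P:\ E\delta^2\le\kappa\,(E|\delta|)^2\}.$$
By Hölder's inequality, $\mathcal P(\kappa)$ contains every $P$ with $E\delta^4\le\kappa\tau^4$. It places no restriction on the scale of $Y$, the size of $\beta$, the smoothness of $\xi$ or the eigenvalues of $\Xi$.

Efficiency will be proved under the following condition, which holds whenever $X$ has a density and $\sigma^2>0$.

**(D)** The set $\{x:\operatorname{Var}(Y\mid X=x)>0\}$ has positive mass under the absolutely continuous part of $P_X$.

For a statistic $g$, define
$$\Delta(g)=E\{2(\hat\theta-\theta)g+g^2\}.$$
This is convex in $g$, and it equals $R(\hat\theta+g,P)-R(\hat\theta,P)$ when $R(\hat\theta,P)<\infty$. Constants $c,C$ depend at most on $p$ and $\gamma$ unless stated otherwise.

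### 2.2. The reserve

**Lemma 1 (Reserve).** *Let $p\ge2$. There are integers $\nu,C_0,n_1$ depending only on $p$, sets $\mathcal G_n$ of $\nu$-tuples of labeled observations, and statistics $g_R$ defined for $n\ge n_1$ and $d\le m\le\infty$, with the following properties. Write $q_n=P^\nu(\mathcal G_n)$.*

1. *$|g_R|\le n^{-2}\sum_{i\le n}|Y_i|$, and $g_R=0$ when $S$ is singular.*
2. *For every $P$, $Eg_R=0$ and $\Delta(g_R)\le-n^{-C_0}q_n(1+E|Y|)$.*
3. *If $P$ satisfies (D), then $\liminf_n q_n>0$.*

The sets $\mathcal G_n$ and the statistic $g_R$ are constructed in Section 5.

### 2.3. The proposed estimator

Fix $\gamma\in(0,1)$ and put
$$\eta=(1-\gamma)/3,\qquad k=\lfloor n^{1-\eta}\rfloor,\qquad B=\log n .$$
Split the labeled sample into pilot blocks $I_1,I_2,I_3$ of sizes $k,k,\lfloor n^{1/4}\rfloor$, and a remainder $J$ of size $t$.

On $I_1$, compute the histogram regression estimate with cubes of side $k^{-1/(p+2)}$. Subtract the least squares fit on $I_1$, taken as zero if it is undefined, and clip the difference to $[-B,B]$. Call the resulting function $u$. Its value as a control variate is
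$$\Gamma(u)=2E(\delta u)-\operatorname{Var}u=2\{E(Yu)-E(Y\vec X)^\top\Xi^{-1}E(\vec Xu)\}-\operatorname{Var}u,\tag{2.1}$$
where $u$ is held fixed in the expectations. Let $\hat\Gamma$ be the empirical version of the last expression on $I_2$, with responses clipped at $\pm n^{1-2\eta}$.

Let $\mathcal A$ be the event that the following four checks succeed.

- (T1) $\lambda_{\min}\big(k^{-1}\sum_{I_2}\vec X_i\vec X_i^\top\big)\ge1/B$.
- (T2) $\sum_{I_1\cup I_2\cup I_3}|Y_i|\le kB$.
- (T3) $\hat\Gamma\ge1/B$.
- (T4) When $I_3$ is cut into consecutive $\nu$-tuples, at least one lies in $\mathcal G_n$.

Write $\bar u_J$ and $\bar u_{\rm unl}$ for the averages of $u$ over $J$ and over the unlabeled sample, and let $\alpha=m/(m+t)$. In the ideal setting, $\bar u_{\rm unl}=\int u\,dP_X$ and $\alpha=1$. Define
$$g_M=-1_{\mathcal A}\,\frac{\alpha t}{n}(\bar u_J-\bar u_{\rm unl}),\qquad \tilde\theta=\hat\theta+\Big(1-\frac1n\Big)g_M+\frac1n g_R .\tag{2.2}$$
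If $n<n_0$ or $m<n/\log n$, set $\tilde\theta=\hat\theta$ instead.

### 2.4. Domination and oracle optimality

**Theorem 1.** *Let $p\ge2$ and $\gamma\in(0,1)$. There is $n_0=n_0(p,\gamma)$ for which the following hold.*

*(i) For all $n\ge1$, $0\le m\le\infty$ and $P\in\mathcal P(n^\gamma)$,*
$$E(\tilde\theta-\hat\theta)=0,\qquad R(\tilde\theta,P)\le R(\hat\theta,P).$$

*(ii) Fix $P$ satisfying (D), and let $n\to\infty$ with $n/(n+m)\to\rho\in[0,1]$. Then $\tilde\theta=\hat\theta^*+o_P(n^{-1/2})$, and hence*
$$\sqrt n(\tilde\theta-\theta)\xrightarrow{d}N\big(0,\ \sigma^2+\rho\operatorname{Var}\xi(X)\big).$$
*If $R(\hat\theta,P)$ is finite for large $n$, then also*
$$\liminf_n\, n\{R(\hat\theta,P)-R(\tilde\theta,P)\}\ge(1-\rho)(\tau^2-\sigma^2).$$

**Remark 1.** The histogram may be replaced by any learning algorithm. Part (i) then holds unchanged, with the same $n_0$. Part (ii) needs only consistency in $L_2(P_X)$. The histogram is consistent for every $P$ with $EY^2<\infty$ (Györfi et al., 2002, Theorem 4.2).

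**Remark 2.** The constants in the reserve are very conservative, so $n_0$ will be large. Theorem 1 settles what is possible, and is not a recommendation for small samples.

## 3. Limits to Further Improvement

### 3.1. A single covariate

Let $\mathcal N\subset\mathcal P(\pi/2)$ be the set of distributions with $Y=\vec X^\top\beta+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$.

**Theorem 2.** *Let $p=1$, and let $\check\theta$ equal $\hat\theta$ whenever $S$ is singular.*

*(i) Suppose that $m<\infty$ and $R(\check\theta,P)\le R(\hat\theta,P)$ on $\mathcal N$. Then, for every value of the covariates, $\check\theta=\hat\theta$ for Lebesgue almost every response vector.*

*(ii) Suppose that $m=\infty$, $n\ge6$ and $P_X$ has a bounded density. If the risk inequality holds for the members of $\mathcal N$ with marginal $P_X$, the same conclusion holds for almost all covariates.*

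Such an estimator is therefore inefficient whenever $Y$ has a conditional density, $\tau^2>\sigma^2$ and $\rho<1$. The estimator (2.2) obeys the same convention on singular samples, so the contrast with Theorem 1 is due to the dimension.

### 3.2. The tail condition

Very rare and very large responses can reverse the benefit of a control variate without appearing in the sample, as in Bahadur and Savage (1956). The next result locates this obstruction.

**Theorem 3.** *Let $p\ge2$, $m=\infty$ and $\kappa_n/n\to\infty$. There is a distribution $P$ satisfying (D) for which no sequence of estimators has both of the following properties.*

1. *$E_Q(\check\theta-\hat\theta)=0$ and $R(\check\theta,Q)\le R(\hat\theta,Q)$ for all $Q\in\mathcal P(\kappa_n)$ with marginal $P_X$.*
2. *$\check\theta=\hat\theta^*+o_P(n^{-1/2})$ under $P$.*

Thus Theorem 1 holds for every $\gamma<1$ and fails for every $\gamma>1$. We leave open the case $\gamma=1$, and whether changing the bias can remove the tail condition.

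## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 1

For (i), we may assume $n\ge n_0$, $m\ge n/B$ and $R(\hat\theta,P)<\infty$. The bounds in Steps 1–3 hold for sufficiently large $n_0$, uniformly in $m$ and $P\in\mathcal P(n^\gamma)$. Let $E'$ denote expectation given the pilot. Since $E'g_M=0$, Lemma 1 gives $E(\tilde\theta-\hat\theta)=0$.

**Step 1: the checks rarely mislead.** Let $\mathcal E$ be the event that
$$\lambda_{\min}(\Xi)\ge\frac1{2B},\qquad E|Y|\le2B,\qquad \Gamma(u)\ge\frac1{2B},\qquad \Big|\sum_{I_1\cup I_2}(\vec X_i-\vec\mu)\Big|\le\sqrt n .$$
It is empty if $P$ violates either of the first two conditions. Let $\mathcal A_0\supset\mathcal A$ be the event that (T1) and (T3) hold and $\sum_{I_2}|Y_i|\le kB$. We claim that
$$P(\mathcal A_0\setminus\mathcal E)\le\exp(-n^{\eta/2}).\tag{4.1}$$

If $\lambda_{\min}(\Xi)<1/(2B)$, Hoeffding's inequality along the least eigenvector bounds the probability of (T1) by $\exp(-ck/B^2)$.

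Otherwise $|\beta|+E|\delta|\le CB\,E|Y|$, so the tail condition gives
$$EY^2\le CB^2n^\gamma(E|Y|)^2 .$$
The mean $\bar Z$ of $k$ independent copies of a nonnegative variable $Z$ satisfies $P(\bar Z\le EZ-s)\le\exp\{-ks^2/(2EZ^2)\}$ (Maurer, 2003). If $E|Y|>2B$, it follows that $P(\mathcal A_0)\le\exp(-cn^{2\eta}/B^2)$.

In the remaining case, $EY^2\le CB^4n^\gamma$. Given $I_1$, the summands entering $\hat\Gamma$ have variance at most $CB^6n^\gamma$ and size at most $CBn^{1-2\eta}$. Clipping changes their means by at most $CB^5n^{-\eta}$. By Bernstein's inequality, all the averages are within $B^{-10}$ of the population quantities in (2.1), except with probability $\exp(-n^\eta/B^C)$. On this range (2.1) has Lipschitz constant at most $CB^4$, so
$$|\hat\Gamma-\Gamma(u)|\le1/(2B).\tag{4.2}$$
The last condition in $\mathcal E$ fails with probability at most $C\exp(-cn^\eta)$, again by Hoeffding's inequality. This proves (4.1).

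The event (T4) is independent of $\mathcal A_0\setminus\mathcal E$ and has probability at most $nq_n$. Therefore
$$P(\mathcal A\setminus\mathcal E)\le nq_n\exp(-n^{\eta/2}).\tag{4.3}$$

**Step 2: the gain on $\mathcal A\cap\mathcal E$.** Write $D=v-n^{-1}\sum_{i\le n}\vec X_i$ and $V=\sum_{i\le n}\vec X_i\delta_i$. Because the regression has an intercept,
$$\hat\theta-\theta=\bar\delta+\beta^\top(v-\vec\mu)+D^\top S^{-1}V .\tag{4.4}$$
Given the pilot, $v$ has the same covariance with $\bar u_J$ as with $\bar u_{\rm unl}$. The middle term of (4.4) is therefore uncorrelated with $g_M$. Direct calculation gives
$$E'(\bar\delta g_M)=-\frac{\alpha t}{n^2}E(\delta u),\qquad E'g_M^2=\frac{\alpha t}{n^2}\operatorname{Var}u .$$

For the last term of (4.4), use (T2), $|\beta|\le CB^2$ and $E\vec X\delta=0$ to obtain
$$(E'|V|^2)^{1/2}\le CkB^2+C\sqrt n\,\tau\le CB^2n^{1-\eta}.$$
By Hoeffding's inequality, with conditional probability at least $1-\exp(-n^{\eta/8})$,
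$$\|S^{-1}\|\le4B/n,\qquad |D|\le n^{-1/2+\eta/8},\qquad |g_M|\le n^{-1/2+\eta/8}.$$
On the exceptional event we still have $\|S^{-1}\|\le B/k$, $|D|\le2$ and $|g_M|\le2B$, so its contribution is negligible by the Cauchy–Schwarz inequality. Hence $E'|g_MD^\top S^{-1}V|\le CB^3n^{-1-3\eta/4}$, and
$$E'\{2(\hat\theta-\theta)g_M+g_M^2\}\le-\frac{\alpha t}{n^2}\Gamma(u)+n^{-1-\eta/2}.\tag{4.5}$$
The right side is negative, since $\alpha\ge1/(B+1)$ and $\Gamma(u)\ge1/(2B)$.

**Step 3: paying for the errors.** On all of $\mathcal A$, we have $|\hat\theta|\le(2B/k)\sum_{i\le n}|Y_i|$ and $|g_M|\le2B$. With (T2), this bounds the left side of (4.5) by $n(1+E|Y|)$. By (4.3) and Step 2,
$$\Delta(g_M)\le n^2\exp(-n^{\eta/2})\,q_n(1+E|Y|).$$
Convexity and Lemma 1 now give
$$\Delta(\tilde\theta-\hat\theta)\le\{n^2\exp(-n^{\eta/2})-n^{-C_0-1}\}\,q_n(1+E|Y|)\le0 .$$
This proves (i).

**Step 4: efficiency.** Under (D), $\Xi$ is nonsingular and $P\in\mathcal P(n^\gamma)$ for large $n$. Since $D^\top S^{-1}V=O_P(1/n)$, (4.4) yields
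$$\hat\theta^*-\hat\theta=-\frac m{n+m}(\bar u^*_{\rm lab}-\bar u^*_{\rm unl})+o_P(n^{-1/2}),\tag{4.6}$$
where $\bar u^*_{\rm lab}$ averages over the labeled sample. Along a subsequence with $m<n/B$, this is $o_P(n^{-1/2})$ and $\rho=1$, so (ii) holds there. Assume therefore that $m\ge n/B$.

By consistency of the two fits, $\|u-u^*\|_{L_2(P_X)}\to0$ in probability. If $u^*=0$, then $E'g_M^2\le\operatorname{Var}(u)/n=o_P(1/n)$.

If $u^*\ne0$, then
$$\Gamma(u)=\tau^2-\sigma^2-\operatorname{Var}(u-u^*)\to\tau^2-\sigma^2>0$$
in probability. The law of large numbers, (4.2) and part 3 of Lemma 1 give $P(\mathcal A\cap\mathcal E)\to1$. Replacing $u$ by $u^*$ in $g_M$ changes it by a term of conditional variance at most $\operatorname{Var}(u-u^*)/n$, and $t/n\to1$.

In both cases $g_M$ agrees with (4.6) up to $o_P(n^{-1/2})$. Since $g_R=O_P(1/n)$, the expansion in (ii) follows, and the central limit theorem applies to $\hat\theta^*$. The final assertion follows from (4.3), (4.5), convexity and Fatou's lemma if $u^*\neq0$, and from (i) otherwise. ∎

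### 4.2. Proof of Theorem 2

We use Blyth's method in the form given by Brown and Hwang (1982), followed by a stepwise Bayes argument as in Meeden, Ghosh and Vardeman (1985). Put $g=\check\theta-\hat\theta$.

Let $\Lambda$ be a finite measure on covariate configurations with nonsingular $S$, such that $\int|S^{-1}v|^2d\Lambda<\infty$. Let $E_\beta$ average over the Gaussian responses. Suppose that, for all $\beta\in\mathbb R^2$, $\int E_\beta g^2\,d\Lambda<\infty$ and
$$\int E_\beta\{2v^\top(\hat\beta-\beta)g+g^2\}\,d\Lambda\le0.\tag{4.7}$$
We show that $g=0$ almost everywhere.

By the Cauchy–Schwarz inequality, (4.7) bounds $\int E_\beta g^2d\Lambda$ uniformly in $\beta$. Also $E_\beta\{v^\top(\hat\beta-\beta)g\}=(S^{-1}v)^\top\nabla_\beta E_\beta g$. Multiply (4.7) by $f(\beta)^2$, with $f$ Lipschitz and compactly supported. Integration by parts and the Cauchy–Schwarz inequality give
$$\int f^2\!\int E_\beta g^2\,d\Lambda\,d\beta\le16\int|S^{-1}v|^2d\Lambda\int|\nabla f|^2d\beta .$$
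In the plane there are such $f$ equal to one on the unit disc, with $\int|\nabla f|^2$ arbitrarily small. Hence $g=0$ almost everywhere.

For (ii), note that a bounded density on the unit ball of $\mathbb R^p$ gives $P(|a^\top\vec X|\le s)=O(s)$, uniformly over unit vectors $a$. Covering the unit sphere by $O(s^{-p})$ balls of radius $s$ shows that, for fixed $n$,
$$P\{\lambda_{\min}(S)\le s^2\}=O(s^{n-p}).\tag{4.8}$$
Thus $E\|S^{-1}\|^2<\infty$ when $p=1$ and $n\ge6$, and we take $\Lambda$ to be the law of the covariates.

For (i), induct on the number $r$ of distinct values among the $n+m$ covariates. For $r=1$, $S$ is singular. For $r\geq2$, fix distinct $x_1,\dots,x_r$, and let $P_X$ give them masses $\pi_1,\dots,\pi_r>0$. By induction, only configurations in which all $r$ values occur contribute to $\Delta(g)$.

Integrate the inequality $\Delta(g)\le0$ against $\prod_j\pi_j^{-1}d\pi$ on the simplex. Each contributing configuration receives a finite positive weight, and the corresponding Dirichlet mean of $\vec\mu$ is $v$. The term $\beta^\top(v-\vec\mu)$ in $\hat\theta-\theta$ therefore drops out. What remains is (4.7) with $\Lambda$ finitely supported. ∎

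### 4.3. Proof of Theorem 3

Let $P_X$ be the equal mixture of a point mass at zero and the uniform law on the unit ball. Let $Y=1\{X=0\}+\varepsilon$, with independent standard normal noise. Put $N_0=\#\{i\le n:X_i=0\}$ and $W=(N_0-n/2)/\sqrt n$.

Let $w_0$ be the weight that $\hat\theta$ gives to a response at the origin. If $S$ is nonsingular, then $nw_0=1+\bar X^\top\hat\Sigma^{-1}\bar X$, where $\hat\Sigma$ is the empirical covariance matrix. Moreover, $w_0$ is the squared norm of the whole weight vector. We have
$$nE_P(\hat\theta-\tfrac12)^2\le C,\qquad E\{(nw_0-1)^21_{N_0\ge1}\}\le Cn^{-2}.\tag{4.9}$$
Both bounds are immediate on $\{\lambda_{\min}(\hat\Sigma)\ge c\}$. The complement has exponentially small probability. There $w_0\le1$ if $N_0\ge1$, while $E(w_0\mid N_0=0)\le C$ by (4.8) applied to $p+4$ observations.

Suppose that $g=\check\theta-\hat\theta$ has both properties. Under $P$, (4.6) gives $\sqrt n\,g=-W+o_P(1)$. Domination and (4.9) give $nE_Pg^2\le C$, so $\sqrt n\,Wg$ is uniformly integrable.

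Fix a large $H$, and put $\epsilon=1/(H^2n)$ and $A=H/\epsilon$. Obtain $Q$ from $P$ by subtracting $A$ from each response at the origin, independently with probability $\epsilon$. Let $Z$ be the number of altered responses. Under $Q$, $E\delta^2=O(n)$ and $E|\delta|\ge c$. So for large $n$, $Q$ lies in $\mathcal P(\kappa_n)$, as do the laws with the same $A$ and nearby values of $\epsilon$.

Differentiating $E_Qg=0$ in $\epsilon$ gives
$$E_Q(Zg)=\epsilon E_Q(N_0g)=\epsilon\sqrt n\,E_Q(Wg).$$
Put $G=(nE_Qg^2)^{1/2}$. Splitting according to whether $Z=0$,
$$\sqrt n\,E_Q(Wg)\le\sqrt n\,E_P\{Wg(1-\epsilon)^{N_0}\}+\frac G{2H}=-\tfrac14e^{-1/(2H^2)}+o(1)+\frac G{2H}.$$

Under $Q$, $\hat\theta$ equals its unaltered value minus $Aw_0Z$. Use $E_Qg=0$, write $nw_0=1+(nw_0-1)$, and apply (4.9), noting that $E(Z^2\mid X_1,\dots,X_n)\le2$. This gives
$$0\ge n\Delta(g)\ge\tfrac H2e^{-1/(2H^2)}-o(1)-\{C+1+o(1)\}G+G^2,$$
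with $C$ independent of $H$. For large $H$ and $n$, the right side is positive whatever the value of $G$. This is a contradiction. ∎

## 5. Proofs of Technical Lemmas

The reserve rests on two deterministic lemmas.

For the first, divide the coordinates of $\mathbb R^{12}$ into four cells of three. Let $V_0$ consist of the vectors that are constant on cells and whose four cell values sum to zero. Let $M_0$ be the orthogonal projection onto $E_0=V_0^\perp$, the space of vectors with four equal cell sums.

**Lemma 2 (A pointwise Stein inequality).** *There are $c,C>0$ with the following property. For every symmetric matrix $M$ of rank nine sufficiently close to $M_0$, there is a map $h:\mathbb R^{12}\to\mathbb R^{12}$, jointly Borel in $(M,y)$, such that $h_j$ does not depend on $y_j$ and*
$$\langle My,h(y)\rangle\ge c\frac{|My|^4}{|y|^2},\qquad |h(y)|\le C\frac{|My|^2}{|y|}.$$

Here and below, $0/0=0$.

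For the second, consider $n+d$ units with design matrix $\mathbf X$, whose rows are $\vec x_i^\top$, and a vector $v$ with first coordinate one. For a set $U$ of $d$ units, let $\hat\theta_U(y)=v^\top\hat\beta$, where $\hat\beta$ is fitted to the units outside $U$. For a set $K$ of units, define
$$\mathcal R_K=\{\ell:\ \mathbf X^\top\ell=0,\ \ell_K\in\operatorname{col}(\mathbf X_K)\}.$$

**Lemma 3 (Transfer to the mean).** *Let $d\ge3$. There are $\eta_0>0$ and a finite list $\mathcal H^*$ of points in $\mathbb R^p$ with the following property. Suppose that:*

- *$|v|\le Cn$ and $|\vec x_i|\le Cn$ for all $i$;*
- *a set $\mathcal H$ of units has covariates within $\eta_0$ of the corresponding points of $\mathcal H^*$;*
- *$K$ is disjoint from $\mathcal H$, and $\sigma_{\min}(\mathbf X_K)\ge c$.*

*Then each $\ell\in\mathcal R_K$ admits coefficients $c_U$, indexed by the $d$-sets $U$ disjoint from $K$, such that*
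$$\sum_Uc_U=0,\qquad\sum_Uc_U\hat\theta_U(y)=\langle\ell,y\rangle\ \text{ for all }y,\qquad\sum_U|c_U|\le n^{C'}|\ell|,$$
*where $C'$ depends only on $p$, $c$ and $C$.*

### 5.1. Proof of Lemma 1

**A block of units.** Take three copies of each of the points $0,\mathbf e_1,\mathbf e_2,\mathbf e_1+\mathbf e_2$, and one copy of each of $\mathbf e_3,\dots,\mathbf e_p$. Let $G$ index the first twelve points. The least squares residual projection of this design has rank nine. After the signs of the two middle cells are changed, its $G\times G$ block is $M_0$.

Now let $\mathcal C$ be a block of units whose covariates are sufficiently close to this design, with residual projection $M_{\mathcal C}$. Its $G\times G$ block $A$ has rank nine. Since $M_{\mathcal C}$ is positive semidefinite,
$$(M_{\mathcal C}y)_G=Ay',\qquad\text{where } y'=y_G+A^+(M_{\mathcal C})_{G,\mathcal C\setminus G}\,y_{\mathcal C\setminus G}.$$
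Moreover $|Ay'|\ge c|M_{\mathcal C}y|$ and $|y'|\le C|y_{\mathcal C}|$. Lemma 2, applied to $y'$ after the sign change, gives functions $\phi_j(y_{\mathcal C\setminus j})$ with
$$F_{\mathcal C}:=\sum_{j\in G}(M_{\mathcal C}y)_j\phi_j\ge c\max\Big\{\sum_j\phi_j^2,\ \frac{|M_{\mathcal C}y|^4}{|y_{\mathcal C}|^2}\Big\}.\tag{5.1}$$
Setting $y_j=0$ shows that $|\phi_j|\le C|y_{\mathcal C\setminus j}|$. The vector $M_{\mathcal C}\mathbf e_j$, extended by zeros, belongs to $\mathcal R_{\mathcal C\setminus j}$.

**The sets $\mathcal G_n$.** Form a list $x_1^*,\dots,x_\nu^*$ from $\mathcal H^*$ and the $d$ translates of the above design by $0,\mathbf e_1,\dots,\mathbf e_p$. Denote the index sets of the translates by $\mathcal C_1,\dots,\mathcal C_d$. Choose $j_r\in\mathcal C_r$ at the translate of the origin, so that the vectors $\vec x^{\,*}_{j_r}$ form a basis of $\mathbb R^d$.

Decrease $\eta_0$ as needed. Call $(x_1,\dots,x_\nu)$ *suitable* if, for some $x_0$ and $s\in(1/n,1)$,
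$$|x_i-x_0-sx_i^*|<\eta_0s\quad\text{for all }i .$$
Let $\mathcal G_n$ consist of the labeled tuples with suitable covariates, $|M_{\mathcal C_1}y|\ge1/n$ and $|y|\le n$.

Under (D), take a Lebesgue density point of the set where both the density and the conditional variance are positive. A small copy of the list placed there shows that, with positive probability, the covariates lie in this set and are suitable for all large $n$. Given such covariates, $(M_{\mathcal C_1}Y)_{j_1}$ has positive variance. The sets $\mathcal G_n$ increase with $n$, so part 3 follows.

**One further unit.** Consider $n+d$ units, the first $\nu$ of which have suitable covariates. Least squares is affine equivariant, so we may pass to the coordinates $(x-x_0)/s$. In these coordinates all covariates, and $v$, have norm at most $Cn$.

Let $i_0=\nu+1$, $K_0=\bigcup_r(\mathcal C_r\setminus j_r)$ and $K=K_0\cup\{i_0\}$. Solve $\sum_r\lambda_r\vec x_{j_r}=\sum_{i\in K}\vec x_i$, so that $\sum_r|\lambda_r|\le C_1n$. Put
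$$\langle\ell_0,y\rangle=\sum_{i\in K}y_i-\sum_r\lambda_ry_{j_r},\qquad\phi_0=y_{i_0}1\{|y_{i_0}|\ge n^2|y_{K_0}|\}.$$
Then $\ell_0\in\mathcal R_K$, and $\phi_0$ depends only on $y_K$.

Suppose that $\phi_0\ne0$, and let $y^*=\max_r|y_{j_r}|$. If $C_1ny^*\le|\phi_0|/4$, then $\langle\ell_0,y\rangle\phi_0\ge\phi_0^2/2$. Otherwise
$$\langle\ell_0,y\rangle\phi_0\ge\tfrac12\phi_0^2-C_1^2n^2y^{*2},\qquad y^*\ge cn|y_{K_0}| .$$
In this case $y_{j_r}$ dominates its block for the maximizing $r$, so (5.1) gives $F_{\mathcal C_r}\ge cy^{*2}$. Thus, for large $n$ and all $y$,
$$F:=\sum_rF_{\mathcal C_r}+n^{-3}\langle\ell_0,y\rangle\phi_0\ge\tfrac12\sum_rF_{\mathcal C_r}+\tfrac12n^{-3}\phi_0^2 .$$

We can write $F=\sum_a\langle\ell_a,y\rangle\phi_a(y_{K_a})$, with $12d+1$ summands and $\ell_a\in\mathcal R_{K_a}$. The last display and (5.1) give $F\ge cn^{-3}\sum_a\phi_a^2$. If the first $\nu$ labeled points lie in $\mathcal G_n$, they also give
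$$F\ge cn^{-9}(1+|y_{i_0}|).\tag{5.2}$$

**The statistic.** Pool the labeled units with $d$ unlabeled ones. In the ideal setting, draw these from $P_X$. Order the pool at random, and let $U$ be the set of positions of the unlabeled units. Attach to those units their unobserved responses. The ordered pairs are then independent draws from $P$. The set $U$ is uniform, and is independent of these pairs and of the remaining covariates. The vector $v$ does not depend on $U$.

If the first $\nu$ covariates are not suitable, set $g_R=0$. Otherwise apply Lemma 3 to each $\ell_a$, taking the coefficients $c_{a,U}$ of least Euclidean norm, and set
$$g_R=-n^{-C_2}\binom{n+d}{d}\sum_ac_{a,U}\,\phi_a .$$
Here $c_{a,U}=0$ unless all of $K_a$ is labeled. Hence $g_R$ is observable, and it vanishes if $S$ is singular.

Averaging over $U$ with everything else fixed gives
$$E_Ug_R=0,\qquad E_U(\hat\theta g_R)=-n^{-C_2}F,\qquad E_Ug_R^2\le n^{C-2C_2}\sum_a\phi_a^2 .$$
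For large $C_2$, part 1 holds and $E_U\{2(\hat\theta-\theta)g_R+g_R^2\}\le-n^{-C_2}F$. All terms are integrable, because $|\hat\theta|\le n^C|y|$ when $g_R\ne0$. Since $F\geq0$ and $Y_{i_0}$ is independent of the first $\nu$ points, (5.2) yields part 2.

Finally, replace $g_R$ by its conditional expectation given the data. This removes the randomization and, by Jensen's inequality, preserves parts 1 and 2. ∎

### 5.2. Proof of Lemma 2

**Step 1: the case $M=M_0$.** Write $e=M_0y$. Call $\langle\ell,y\rangle\phi(y_K)$ a *term* if $\ell\in E_0$ agrees on $K$ with some $\ell'\in V_0$. A term equals $\langle e,(\ell-\ell')\phi\rangle$, and $\ell-\ell'$ vanishes on $K$. So every sum of terms has the form $\langle e,h\rangle$, with $h_j$ free of $y_j$.

All our functions are homogeneous, so take $|y|=1$. Let $\bar b\in\mathbb R^4$ list the cell values of $y-e$, and let $S_a$ be the range of $y$ in cell $a$. We use two families of terms.

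*First family.* A *selection* consists of at least two coordinates from a base cell $a$, and one coordinate from each other cell. Let $w\in\mathbb R^4$ be the cell means of the selected coordinates, and let $r=\sum_kw_k$. Let $s^2$ be the sum of squared deviations of the selected base coordinates from $w_a$, with $s\ge0$. For $k\ne a$, put $b^k=w-r\mathbf e_k$. Neither $b^k$ nor $s$ involves cell $k$.

For $0<\epsilon\le1$, define
$$\Phi(b)=\psi(b)\,b,\qquad\psi(b)=\frac{s^2}{\sqrt{(s^2+|b|^2)(s^2+\epsilon^2|b|^2)}},$$
$$f=\sum_{k<l;\ k,l\ne a}\langle b^k-b^l,\Phi(b^k)-\Phi(b^l)\rangle .$$
For large $|b|$, $\Phi$ is a multiple of the James–Stein field $b/|b|^2$. We have $b^k-b^l=r(\mathbf e_l-\mathbf e_k)$, and any three cell values extend to an element of $V_0$. Hence $f$ is a sum of terms.

The field $\Phi$ is within $\epsilon|b|$ of $sb/\sqrt{s^2+|b|^2}$, whose Jacobian is at least $s^3(s^2+|b|^2)^{-3/2}I$. Therefore
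$$f\ge cs^3r^2-C\epsilon .\tag{5.3}$$

A finer bound is needed when $|e|\le\kappa_0$, where $\kappa_0$ is small and independent of $\epsilon$. The points $b^k$ are then within $C|e|$ of $\bar b$, and $|\bar b|\asymp1$. The Jacobian of $\Phi$ is
$$\psi\Big\{I-(\alpha_1+\alpha_2)\frac{bb^\top}{|b|^2}\Big\},\qquad\alpha_1=\frac{|b|^2}{s^2+|b|^2},\quad\alpha_2=\frac{\epsilon^2|b|^2}{s^2+\epsilon^2|b|^2}.$$
Near $\bar b$, its derivative is bounded by $C\psi(\bar b)$, uniformly in $s$ and $\epsilon$.

Also $\sum_{k<l}(\mathbf e_k-\mathbf e_l)(\mathbf e_k-\mathbf e_l)^\top=3\Pi$, where $\Pi$ is a projection of rank two with $|\Pi\bar b|^2=|\bar b|^2-\frac43\bar b_a^2$. Evaluating $\psi$ and $\alpha_2$ at $\bar b$, we obtain
$$f\ge\psi r^2\{4\bar b_a^2/|\bar b|^2+3(1-\alpha_2)-C_3|e|\}.$$
Take $C_3\kappa_0\le1$. If $3(1-\alpha_2)<C_3|e|$, then $s^2\le C\epsilon^2|e|$, and so $\psi\le C\epsilon|e|$. In all cases $\psi\ge cs^2$ and $|r|\le C|e|$. Thus
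$$f\ge cs^2r^2\bar b_a^2-C\epsilon|e|^4\qquad(|e|\le\kappa_0).\tag{5.4}$$

For each $a$, some selection with base $a$ has $s\ge cS_a$ and $|r|\ge c|e|$. To see this, consider the whole base cell and the pair of adjacent order statistics with the larger gap. Both have $s\ge cS_a$, and their means differ by at least $S_a/6$. If $|r|\le z$ for every selection using either set, then $S_a\le12z$ and the other ranges are at most $2z$. The sum of the four cell means is also at most $z$ in absolute value. Hence $|e|\le Cz$.

Let $F_1$ be the sum of $f$ over all selections. By (5.3) and (5.4),
$$F_1\ge c|e|^2\sum_aS_a^3-C\epsilon,\qquad\text{and}\qquad F_1\ge c|e|^2\sum_aS_a^2\bar b_a^2-C\epsilon|e|^4\ \text{ if }|e|\le\kappa_0 .$$

*Second family.* Choose one coordinate from each cell, with values $w\in\mathbb R^4$ and sum $r$. Let $w_a'$ be the value of a fixed other coordinate in cell $a$. The product
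$$\Big(\frac r4+w_a'-w_a\Big)\frac{r^3w_a^2}{|w|^4}$$
is a term, because the coefficients of its first factor on the four chosen coordinates sum to zero. It is at least $(r^4/8-2r^2S_a^2)\,w_a^2/|w|^4$.

Let $F_2$ be the sum of these products over $a$ and over all choices. The functionals $r$ span $E_0$, and $r^2\le4|w|^2$. When $|e|\le\kappa_0$, we also have $|w|\asymp1$ and $w_a^2\le2\bar b_a^2+C|e|^2$. After decreasing $\kappa_0$, it follows that
$$F_2\ge c|e|^4-C\sum_aS_a^2,\qquad\text{and}\qquad F_2\ge c|e|^4-C|e|^2\sum_aS_a^2\bar b_a^2\ \text{ if }|e|\le\kappa_0 .$$

*Combining the families.* Consider $\lambda F_1+F_2$. For large $\lambda$, the terms in $S_a^2\bar b_a^2$ have a nonnegative total on $|e|\le\kappa_0$. On $|e|\ge\kappa_0$, use the fact that $\inf_{z\ge0}(c\lambda\kappa_0^2z^3-Cz^2)\to0$ as $\lambda\to\infty$. Choosing $\lambda$ large and then $\epsilon$ small gives
$$\langle e,h^0(y)\rangle:=\lambda F_1+F_2\ge c|e|^4\qquad(|y|=1).\tag{5.5}$$
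The map $h^0$ is continuous and homogeneous of degree one. It is smooth near $V_0\setminus\{0\}$, and vanishes on that set together with its first derivative.

**Step 2: cubic forms.** We claim that every cubic form on $E_0$ can be written as $\sum_je_jQ_j$, where $Q_j$ is a quadratic form in the functionals $\langle\zeta,y\rangle$ with $\zeta\in E_0$ and $\zeta_j=0$. Put $z_j=M_0\mathbf e_j$. By duality, it suffices to show that a symmetric trilinear form $T$ on $E_0$ vanishes if $T(z_j,\zeta,\zeta)=0$ whenever $\zeta\perp z_j$.

The inner products $\langle z_i,z_j\rangle$ equal $3/4$ for $i=j$, $-1/4$ within a cell, and $1/12$ between cells. By diagonal dominance, any three $z_j$ are linearly independent, and so are the twelve tensors $z_j\otimes z_j$.

The hypothesis gives $T(z_j,\cdot,\cdot)=z_j\otimes\omega_j+\omega_j\otimes z_j$ for some $\omega_j\in E_0$. Computing $T(z_i,z_j,\cdot)$ in two ways shows that $\omega_i-\omega_j=a_{ij}z_i-a_{ji}z_j$ for some scalars $a_{ij}$. Summing around a triangle shows that $a_{ij}=a_i$ does not depend on $j$. Thus $\omega_j=\omega+a_jz_j$.

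An element of $V_0$ with no zero entry gives a relation $\sum_jt_jz_j=0$ with all $t_j\ne0$. Applying $T$ gives $\sum_jt_ja_j\,z_j\otimes z_j=0$, so every $a_j$ is zero. Hence $T(\zeta,\cdot,\cdot)=\zeta\otimes\omega+\omega\otimes\zeta$ for all $\zeta$. For $\zeta\perp\omega$,
$$0=T(\omega,\zeta,\zeta)=T(\zeta,\zeta,\omega)=|\zeta|^2|\omega|^2 .$$
So $T=0$.

Surjectivity of a linear map is an open condition. The claim therefore also holds for $M$ near $M_0$, with $E=\operatorname{col}M$ in place of $E_0$ and $(My)_j$ in place of $e_j$. The forms $Q_j$ of least norm depend linearly on the cubic, with a uniform bound.

**Step 3: perturbation.** Let $V=\ker M$. Deleting coordinate $j$ maps $V$ and $V_0$ onto nearby three-dimensional subspaces of $\mathbb R^{11}$. Choose an orthogonal map $O_j$ that carries the first onto the second, depends continuously on $M$, and is the identity at $M_0$. Put $h_j^1(y)=h_j^0(O_jy_{-j})$. Then $h^1$ vanishes to second order on $V$.

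Write $y=x+e$ with $x\in V$ and $e\in E$. Uniformly for $|x|=1$, small $e$ and $M$ near $M_0$,
$$\langle My,h^1(y)\rangle=T_x(e)+U_x(e)+O(|e|^5),$$
where $T_x$ is cubic and $U_x$ is quartic. At $M_0$, (5.5) forces $T_x=0$ and $U_x(e)\ge c|e|^4$. As $M\to M_0$, the lower bound on $U_x$ persists, while $T_x$ and its derivative in $x$ tend to zero uniformly.

By Step 2, write $T_x=\sum_j(My)_jQ_{j,x}$, with $Q_{j,x}$ homogeneous of degree $-1$ in $x$. Let $x^j\in V$ be the least squares fit to $y_{-j}$, and define
$$h_j^2(y)=Q_{j,x^j}(y)\,1\{|y_{-j}-x^j_{-j}|<|x^j|\}.$$
This does not depend on $y_j$, and $|h^2(y)|\le o(1)|y|$ as $M\to M_0$. Since $|x^j-x|\le C|e|$, for $|x|=1$ and small $e$ we have
$$\langle My,h^2(y)\rangle=T_x(e)+o(1)|e|^4 .$$

Hence $h=h^1-h^2$ satisfies the required lower bound on a cone of fixed aperture around $V$. Outside that cone, the bound follows from (5.5) and uniform convergence on the unit sphere. The upper bound holds because $h=O(|e|^2/|y|)$ in the cone and $h=O(|y|)$ everywhere. ∎

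### 5.3. Proof of Lemma 3

By the Hahn–Banach theorem, it suffices to prove that, for all $y$ and all real $a$,
$$|\langle\ell,y\rangle|\le n^{C'}|\ell|\max_U|\hat\theta_U(y)-a| .\tag{5.6}$$

For a set $L$ of units, put $S_L=\mathbf X_L^\top\mathbf X_L$ and
$$f(L)=v^\top\operatorname{adj}(S_L)\mathbf X_L^\top y_L-a\det S_L .$$
Then $\varrho:=\max_U|f(U^c)|$ is at most $n^C\max_U|\hat\theta_U(y)-a|$. The Cauchy–Binet formula gives the classical expansion $f(L)=\sum_{I\subset L,\,|I|=d}f(I)$. The matrix $\operatorname{adj}(S_L)$ has the analogous expansion over subsets of size $d-1$.

Given disjoint ordered pairs of units, let $\sum^\pm$ denote the sum over the sets $I$ containing one unit from each pair, with a factor $-1$ for each second member used. Subsets that miss a pair cancel in such a sum. Consequently, for any set $L$ disjoint from the pairs,
$$\begin{aligned}\sum\nolimits^\pm f(L\cup I)&=\sum\nolimits^\pm f(I)&&\text{for $d$ pairs},\\ \sum\nolimits^\pm\operatorname{adj}(S_{L\cup I})&=\sum\nolimits^\pm\operatorname{adj}(S_I)&&\text{for $d-1$ pairs}.\end{aligned}\tag{5.7}$$

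**Choice of $\mathcal H^*$.** We seek a set $H$ of units with two properties.

- (H1) If $\sum^\pm f(I)=0$ for every choice of $d$ pairs in $H$, then $(y_H,a)=(\mathbf X_H\beta,v^\top\beta)$ for some $\beta$.
- (H2) The vectors $\sum^\pm\operatorname{adj}(S_I)v$, over all choices of $d-1$ pairs in $H$, span $\mathbb R^d$.

Given $v\ne0$, choose a basis $\vec z_1,\dots,\vec z_d$ of covariate vectors in which every coordinate $\pi_k$ of $v$ is nonzero. Place $d+1$ units at each $z_k$, forming cell $k$, and work in this basis. If $I$ has one unit $i_k$ in each cell $k$, then $f(I)=\sum_k\pi_ky_{i_k}-a$. For other $d$-sets, $f(I)=0$.

Fix $k$, and take $d-1$ pairs from the cells $(l,k)$, $l\ne k$. The vector in (H2) is $2\pi_k\mathbf e_k-\pi$. As $k$ varies, these vectors span $\mathbb R^d$ because $d\ne2$.

Adding a pair $(i,i')$ from cell $k$ gives $\sum^\pm f(I)=\pi_k(y_i-y_{i'})$. So the hypothesis of (H1) makes $y_H$ constant on cells, that is, $y_H=\mathbf X_H\beta$. Pairs from the cells $(1,2),(1,2),(3,1),\dots,(d,1)$ then give $\sum^\pm f(I)=2(a-v^\top\beta)$. This proves (H1).

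Both properties say that a matrix has its largest possible rank. They therefore persist, with uniform bounds, under small changes of the covariates and of $v/|v|$. Finitely many such neighborhoods cover the unit sphere. Let $\mathcal H^*$ be the union of the corresponding lists.

**Proof of (5.6).** Choose $H\subset\mathcal H$ appropriate to $v$. Subtracting $(\mathbf X\beta,v^\top\beta)$ from $(y,a)$ changes neither $f$ nor $\langle\ell,y\rangle$.

Apply the first identity in (5.7), with $U$ the set of unchosen members of the $d$ pairs. By (H1), we may assume that $|y_H|+|a|\le n^C\varrho$. All coefficients of $f$ are bounded by $n^C$. We may therefore set $y_H=0$ and $a=0$, at the cost of replacing $\varrho$ by $n^C\varrho$.

Put $z=\mathbf X^\top y$. Take $d-1$ pairs in $H$, and let $U$ consist of their unchosen members and one further unit $i\notin K$. By the second identity in (5.7),
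$$\Big|\Big(\sum\nolimits^\pm\operatorname{adj}(S_I)v\Big)^{\!\top}(z-\vec x_iy_i)\Big|\le n^C\varrho .$$
Taking $i$ to be an unpaired unit of $H$ and using (H2) gives $|z|\le n^C\varrho$. Taking any $i\notin K\cup H$ then gives $|y_i|\le n^C\varrho$, since $|\vec x_i|\ge1$. It follows that $|\mathbf X_K^\top y_K|\le n^C\varrho$.

Finally, $\ell_K=\mathbf X_Kw$ with $|w|\le C|\ell|$, so
$$|\langle\ell,y\rangle|\le|w|\,|\mathbf X_K^\top y_K|+|\ell|\,|y_{K^c}|\le n^C|\ell|\varrho .$$
This proves (5.6). ∎
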